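# The Price of Local Bandwidth Selection in Additive Models, and the Suboptimality of Additive Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely an estimator of a $D$-variate additive regression function can follow, at every point, the best local vector of bandwidths. The benchmark is the usual bound for the mean squared error, with the biases of the components added in absolute value. We assume Gaussian errors, components with Hölder exponent above $1/2$, possibly dependent covariates without concurvity, and $D$ at most a small power of $n$. Given bounds on the design and the noise, a selector that pools the components attains the benchmark within a factor of order $\log n+\sqrt{D\log n}$. For uniform covariates and constant variance, this order is optimal, while the optimal order among estimators with an additive fitted surface is $D\log n$. In the same setting, with $D$ fixed, we find exact constants. Among estimators with nearly parametric risk at the zero function, the best additive one needs asymptotically $D$ times as many observations as the best unrestricted one to reach the same maximal pointwise risk.

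**Key Words:** Adaptive Estimation, Backfitting, Lepski's Method, Oracle Inequality, Smoothing Parameter.

## 1. INTRODUCTION

Additive models owe their place in nonparametric regression to Stone (1985), who showed that a sum of univariate functions can be estimated at a univariate rate. The standard fitting methods are backfitting (Buja, Hastie and Tibshirani, 1989), marginal integration (Linton and Nielsen, 1995) and smooth backfitting (Mammen, Linton and Nielsen, 1999). Under suitable conditions, each component can be estimated as well as if the others were known (Horowitz, Klemelä and Mammen, 2006; Wahl, 2014). Recent work treats unknown dependent designs (Ferrere, Gamboa and Loubes, 2026) and simultaneous confidence bands (Kim and Choi, 2026).

The best-known bandwidth selectors for these methods are global (Opsomer and Ruppert, 1998; Mammen and Park, 2005). Martínez-Miranda, Raya-Miranda, González-Manteiga and González-Carmona (2005) proposed a local one, which minimizes a wild bootstrap estimate of the mean squared error at each point $\mathbf x$. They compared it with the theoretical local optimum by simulation, for $D=2$. Their work leaves open how near any selector can come to a local optimum, and how the answer depends on $D$. It also has an unusual feature. Each selected bandwidth depends on all the coordinates of $\mathbf x$, so the fitted surface is not additive although the true one is.

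For one covariate, local adaptation costs a factor $\log n$ (Lepski, 1990; Brown and Low, 1996; Lepski, Mammen and Spokoiny, 1997), and exact constants are known (Lepski and Spokoiny, 1997). Applying this theory to each component gives an additive estimator and a factor $D\log n$.

In this paper we show that $D\log n$ is the optimal order for additive estimators, and that the optimal order for unrestricted estimators is

$$\log n+\sqrt{D\log n}.$$

The upper bounds hold under assumptions A1–A5 below: Gaussian errors, no concurvity, Hölder exponent above $1/2$, and $D$ at most a small power of $n$. The lower bounds are proved for uniform covariates and constant variance. The benchmark adds the biases in absolute value. The better order is attained by an explicit selector in which, as in the proposal above, each bandwidth depends on the whole of $\mathbf x$. We also identify the attainable error for each bandwidth vector in a wide range, and give exact constants which show that the gap is already present for $D=2$.

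The closest earlier result is that of Collier, Comminges, Tsybakov and Verzelen (2018) on adaptive estimation of the sum of a sparse normal mean vector, extended to weighted sums by Xie and Huang (2025). From the former we take the plan of applying Lepski's method to a family of thresholded sums; a transition at $\sqrt{d\log d}$ nonzero coordinates out of $d$ appears there. In our problem each summand has its own unknown scale, the summands are dependent, and the estimator is a whole surface. Cai (2008) showed that separable rules cannot adapt optimally in sequence models. Our lower bound concerns a different restriction, since an additive estimator may use the entire sample in every component. Studer, Seifert and Gasser (2005) studied non-additive fits because the truth might not be additive. Here the truth is exactly additive.

Section 2 defines the estimators and the error criterion. Section 3 presents the selector and its oracle inequality. Section 4 contains the lower bounds and the comparison with additive estimators. Section 5 concludes, and the proofs are in the Appendix.

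## 2. NOTATION AND PRELIMINARY DEFINITIONS

We observe independent and identically distributed pairs $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, with $\mathbf X_i=(X_{1i},\dots,X_{Di})\in[0,1]^D$ and

$$Y_i=m(\mathbf X_i)+\sigma(\mathbf X_i)\varepsilon_i,\qquad m(\mathbf x)=\alpha+\sum_{d=1}^D m_d(x_d),\qquad \int_0^1m_d=0. \tag{1}$$

We write $P_m$ and $E_m$ for probability and expectation under $m$, and put

$$L=\log n,\qquad \nu=\sqrt{DL},\qquad s(h)=(nh)^{-1/2}.$$

Bandwidths belong to the grid $H=\{2^{-j}:0\le j\le\log_2n\}$.

An estimator is *additive* if, for every sample, $\mathbf x\mapsto\widehat m(\mathbf x)$ is a constant plus a sum of univariate functions. This class contains all backfitting and marginal integration estimators with global bandwidths, however these are chosen. It also contains their local versions in which the $d$th fitted component depends on $\mathbf x$ only through $x_d$.

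### 2.1. Estimation by binning and resmoothing

Divide $[0,1]$ into $N=\lfloor n/(DL^2)\rfloor$ equal bins. Let $\widetilde m=\widetilde\alpha+\sum_d\widetilde m_d$, with $\int\widetilde m_d=0$, be the least squares fit among additive functions whose components are constant on the bins. This is the limit of backfitting with bin smoothers. As a safeguard, set $\widetilde m=0$ if the fit is not unique or if $\sup|\widetilde m|>n$.

Given weight functions $K_h(t,\cdot)$ and $\mathbf h=(h_1,\dots,h_D)\in H^D$, define

$$\widehat m_d(t;h)=\int_0^1K_h(t,u)\widetilde m_d(u)\,du,\qquad \widehat m_{\mathbf h}(\mathbf x)=\widetilde\alpha+\sum_{d=1}^D\widehat m_d(x_d;h_d). \tag{2}$$

Resmoothing an undersmoothed fit follows Horowitz et al. (2006) and Wahl (2014).

### 2.2. The local error criterion

As in Lepski et al. (1997), we measure the bias of a component by its monotone envelope,

$$b_d(t,h)=\max_{h'\in H,\ h'\le h}\Big|\int_0^1K_{h'}(t,u)m_d(u)\,du-m_d(t)\Big|.$$

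Write $s_d=s(h_d)$. The bias bound, the variance order and the *local optimum* are

$$B(\mathbf x,\mathbf h)=\sum_db_d(x_d,h_d),\qquad V(\mathbf h)=\sum_ds_d^2,\qquad R_m(\mathbf x)=\min_{\mathbf h\in H^D}\{B(\mathbf x,\mathbf h)^2+V(\mathbf h)\}.$$

Unlike the exact mean squared error, this criterion gives no credit for accidental cancellation of biases. The *price* of an estimator is

$$\pi(\widehat m)=\sup_{m\in\mathcal M}\ \sup_{\mathbf x\in[0,1]^D}\frac{E_m\{\widehat m(\mathbf x)-m(\mathbf x)\}^2}{R_m(\mathbf x)},$$

where $\mathcal M$ is the class in assumption A3.

Let $s_{(1)}\ge\dots\ge s_{(D)}$ be the ordered values of the $s_d$. Two functions of $\mathbf h$ will describe the cost of adaptation:

$$\Psi(\mathbf h)=\sqrt{L\,V(\mathbf h)}+\sum_{k\le\min(D,\nu)}s_{(k)}\sqrt{\log(e\nu/k)},\qquad \Psi_{\rm add}(\mathbf h)=\sqrt L\sum_ds_d. \tag{3}$$

Denote the two terms of $\Psi$ by $\Psi_1$ and $\Psi_2$. Since $\sum_{k\le\nu}\log(e\nu/k)\le\int_0^\nu\log(e\nu/t)\,dt=2\nu$, the Cauchy–Schwarz inequality gives

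$$\Psi_2\le\sqrt{2\nu V},\qquad \Psi^2\le4(L+\nu)V,\qquad \Psi_{\rm add}^2\le DLV. \tag{4}$$

When all the bandwidths are equal, $\Psi^2$ has order $LV$, whereas $\Psi_{\rm add}^2=DLV$.

## 3. A POOLED LOCAL BANDWIDTH SELECTOR

### 3.1. Definition

Fix $\mathbf x$. For a *ceiling* $g\in H$ and $h\le g$, define the threshold

$$\tau_g(h)=C_1s(h)\left\{\sqrt{\log(eg/h)}+\sqrt{\frac{Lg}{Dh}}\right\}. \tag{5}$$

All bandwidths in the following steps range over $H$.

i) For each $g$ and $d$, let $\widehat h_d(g)$ be the largest $h\le g$ such that
$$|\widehat m_d(x_d;h')-\widehat m_d(x_d;h'')|\le\tau_g(h'')\quad\text{for all }h''<h'\le h.$$

ii) Put $\widehat{\mathbf h}(g)=(\widehat h_1(g),\dots,\widehat h_D(g))$ and $T_g=\widehat m_{\widehat{\mathbf h}(g)}(\mathbf x)$.

iii) Let $\widehat g$ be the largest $g$ such that $|T_g-T_{g'}|\le2C_2\,\nu s(g')$ for all $g'<g$.

iv) Select $\widehat{\mathbf h}=\widehat{\mathbf h}(\widehat g)$, and estimate $m(\mathbf x)$ by $\widehat m^{\rm pool}(\mathbf x)=\widehat m_{\widehat{\mathbf h}}(\mathbf x)$.

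**Remark 1.** The first term in (5) is of the kind used by Lepski and Spokoiny (1997). For large $D$, the thresholds near the ceiling are only a constant multiple of the standard error, so step i) makes frequent mistakes. These mistakes are nearly symmetric and largely cancel in the sum. Step iii) pays for the confidence level once, on the sum. It is also the only step that makes the surface non-additive.

**Remark 2.** Once the values $\widehat m_d(x_d;h)$ are available, the selector needs $O(DL^3)$ operations at each point. No search over the $|H|^D$ bandwidth vectors is required.

### 3.2. The oracle inequality

**Assumptions:**

**A1.** The marginal densities satisfy $\kappa^{-1}\le f_d\le\kappa$. For all bounded measurable $g_1,\dots,g_D$,
$$\kappa^{-1}\sum_d\operatorname{Var}g_d(X_d)\le\operatorname{Var}\sum_dg_d(X_d)\le\kappa\sum_d\operatorname{Var}g_d(X_d).$$

**A2.** The $\varepsilon_i$ are standard normal and independent of the design, and $0<\sigma_-\le\sigma(\cdot)\le\sigma_+$.

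**A3.** For some $\beta\in(1/2,1]$ and $A>0$, $m$ belongs to the class $\mathcal M$ of functions (1) with $|\alpha|\le A$ and $|m_d(t)-m_d(u)|\le A|t-u|^\beta$ for all $d,t,u$.

**A4.** $1\le D\le n^\gamma$ for some fixed $\gamma$ with $0<\gamma<(2\beta-1)/(2\beta+2)$.

**A5.** $K_h(t,u)=0$ for $|u-t|>h$, $\ \int_0^1K_h(t,u)\,du=1$, and $\int_0^1K_h(t,u)^2du\le\kappa/h$.

Assumption A1 holds whenever the joint density lies between two positive constants not depending on $D$. It requires no smoothness of the density. Assumption A5 allows local polynomial weights of any fixed degree, including at the boundary. Assumption A3 is only a minimal regularity condition; any additional local smoothness enters through $b_d$.

Below, $c$, $C$ and the meaning of "$n$ large" depend only on the constants in A1–A5 and on any fixed exponent $\delta$ in the statement. They never depend on $D$, $m$, $\mathbf x$ or $\mathbf h$. Put $\bar\sigma^2=2\kappa^3\sigma_+^2$ and $p=4\kappa^2\sigma_+^2/\sigma_-^2$.

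**Lemma 1.** *Assume A1–A5 and fix $\mathbf x$. Let $\bar m$ be obtained from $m$ by averaging each component over the bins. For $n$ large, the following hold.*

*(a) $P_m(\mathcal E)\le\{2P_{\bar m}(\mathcal E)\}^{1/2}$ for every event $\mathcal E$.*

*(b) Under $P_{\bar m}$, outside an event of probability at most $n^{-10}$,*
$$\widehat m_{\mathbf h}(\mathbf x)-m(\mathbf x)=\zeta_0+\sum_d\{\mu_d(h_d)+\xi_d(h_d)\}\quad\text{for all }\mathbf h\in H^D. \tag{6}$$
*The $\mu_d$ are deterministic, with $|\mu_d(h')|\le b_d(x_d,h)+D^{-1}n^{-1/2}$ for $h'\le h$. Each $\xi_d(h)$ is a linear function of a random vector $\zeta_d$. Given the design, $(\zeta_0,\dots,\zeta_D)$ is centred Gaussian, with $\operatorname{Var}\zeta_0\le\bar\sigma^2/n$, $\operatorname{Var}\xi_d(h)\le\bar\sigma^2s(h)^2$ and*
$$\operatorname{Cov}(\zeta_1,\dots,\zeta_D)\le p\operatorname{diag}(\operatorname{Cov}\zeta_1,\dots,\operatorname{Cov}\zeta_D). \tag{7}$$

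**Theorem 1.** *Assume A1–A5. There are choices of $C_1$ and $C_2$, depending only on $\kappa,\sigma_-,\sigma_+$, such that for $n$ large, every $m\in\mathcal M$ and every $\mathbf x\in[0,1]^D$,*
$$E_m\{\widehat m^{\rm pool}(\mathbf x)-m(\mathbf x)\}^2\le C\min_{\mathbf h\in H^D}\{B(\mathbf x,\mathbf h)+\Psi(\mathbf h)\}^2.$$

**Remark 3.** The selector does not use $\beta$, $A$, the design density or the variance function. It uses only the bounds $\kappa$ and $\sigma_\pm$.

## 4. LOWER BOUNDS AND COMPARISON WITH ADDITIVE ESTIMATORS

The lower bounds are proved in the following special case of A1 and A2, which may be known to the estimator.

**U.** The design is uniform on $[0,1]^D$, and the errors $\sigma(\mathbf X_i)\varepsilon_i$ are $N(0,\sigma^2)$ for a constant $\sigma$, independently of the design.

Put $\theta=1/(2\beta+1)$, $h_*=(L/n)^\theta$ and $\mathbf x^\circ=(1/2,\dots,1/2)$. We write $E_0$ for expectation under $m=0$.

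### 4.1. Arbitrary estimators

**Theorem 2.** *Assume U and A3–A5, fix $\delta>0$, and let $n$ be large. Let $\mathbf h\in H^D$ satisfy $h_*\le h_d\le1/8$ for all $d$. If an estimator satisfies*
$$E_0\,\widehat m(\mathbf x^\circ)^2\le n^{-\delta}\Psi(\mathbf h)^2,$$
*then there are $m\in\mathcal M$ and a permutation $\mathbf h'$ of $\mathbf h$ such that $B(\mathbf x^\circ,\mathbf h')=0$ and*
$$E_m\{\widehat m(\mathbf x^\circ)-m(\mathbf x^\circ)\}^2\ge c\,\Psi(\mathbf h)^2.$$

Thus the term $\Psi$ in Theorem 1 has the right order for each such bandwidth vector. An estimator can improve on it only by having risk above $n^{-\delta}\Psi(\mathbf h)^2$ at the zero function, where the pooled estimator has risk $O(DL/n)$.

### 4.2. Additive estimators

Let $\widehat m^{\rm sep}$ be the estimator obtained from step i) alone, with ceiling $1$ and thresholds $40\bar\sigma\sqrt L\,s(h)$. It is Lepski's method applied to each component separately, and it is additive.

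**Theorem 3.** *(a) Under A1–A5, for $n$ large, every $m\in\mathcal M$ and every $\mathbf x$,*
$$E_m\{\widehat m^{\rm sep}(\mathbf x)-m(\mathbf x)\}^2\le C\min_{\mathbf h\in H^D}\{B(\mathbf x,\mathbf h)+\Psi_{\rm add}(\mathbf h)\}^2.$$

*(b) Assume U and A3–A5, fix $\delta>0$, and let $n$ be large. Let $\mathbf h\in H^D$ satisfy $\min_dh_d\ge h_*$ and $\sum_dh_d\le n^{-\delta}$. If an additive estimator satisfies*
$$\sup_{\mathbf x}E_0\,\widehat m(\mathbf x)^2\le D^2n^{-1+\delta/2},$$
*then there are $m\in\mathcal M$ and $\mathbf x\in[1/4,3/4]^D$ such that $B(\mathbf x,\mathbf h)=0$ and*
$$E_m\{\widehat m(\mathbf x)-m(\mathbf x)\}^2\ge c\,\Psi_{\rm add}(\mathbf h)^2.$$

**Corollary 1.** *Under A1–A5, for $n$ large, $\pi(\widehat m^{\rm pool})\le C(L+\sqrt{DL})$ and $\pi(\widehat m^{\rm sep})\le CDL$. If U also holds, then*
$$\inf_{\widehat m}\pi(\widehat m)\asymp\log n+\sqrt{D\log n},\qquad\inf_{\widehat m\ \rm additive}\pi(\widehat m)\asymp D\log n,$$
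*uniformly over $1\le D\le n^\gamma$.*

In particular, up to $\log n$ components can be handled at the same order of price as one, but not by an additive estimator.

### 4.3. Exact constants for a fixed number of covariates

Orders of magnitude cannot separate the two classes when $D$ is fixed, so we now compute constants. Let $\mathcal I=[1/4,3/4]^D$. Call a sequence of estimators *null-adaptive* if
$$\sup_{\mathbf x\in\mathcal I}E_0\,\widehat m(\mathbf x)^2\le n^{-1+o(1)}.$$
This is a minimal demand on a method meant to exploit local smoothness. Put
$$\rho_n(\widehat m)=\sup_{m\in\mathcal M}\sup_{\mathbf x\in\mathcal I}E_m\{\widehat m(\mathbf x)-m(\mathbf x)\}^2.$$
Define $\ell_n$ and $w_n$ by
$$A^2\ell_n^{2\beta+1}\int_{-1}^1(1-|t|^\beta)^2dt=\frac{2\sigma^2\theta L}{n},\qquad w_n=A\ell_n^\beta.$$

**Theorem 4.** *Assume U and A3, with $D$ fixed and $\beta,A,\sigma$ known. Every null-adaptive sequence satisfies*
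$$\liminf_{n\to\infty}\rho_n(\widehat m)/w_n^2\ge D^{2-2\beta/(2\beta+1)},$$
*and every additive null-adaptive sequence satisfies*
$$\liminf_{n\to\infty}\rho_n(\widehat m)/w_n^2\ge D^2.$$
*Each bound is attained, as a limit, by a sequence in the corresponding class.*

**Remark 4.** Since $w_n^2$ is proportional to $(\log n/n)^{2\beta/(2\beta+1)}$, the best additive estimator with $Dn$ observations is asymptotically as accurate as the best unrestricted estimator with $n$. For two Lipschitz components, insisting on additivity doubles the required sample size. The case $D=1$ is a result of the type obtained by Lepski and Spokoiny (1997).

### 4.4. Discussion

The gap has a simple source. Suppose each component has one narrow peak at an unknown location, slightly too low to be found among all possible locations. At the point where the $D$ peaks coincide, their heights add, while the noise grows only like $\sqrt D$. An estimator that examines the sum at that point can detect them. An additive estimator must fix its $d$th component at $x_d$ without knowing the other coordinates. To respond at the coincident peaks, it would have to respond to noise at too many other points.

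The phenomenon concerns guarantees that hold at every point. For integrated squared error with independent covariates, projecting a fit onto the additive functions never increases the loss.

## 5. CONCLUDING REMARKS

We have found the order of the price of local bandwidth selection in additive models, together with a selector that attains it. As $D$ grows, the optimal order cannot be reached by a fit that is itself additive. For fixed $D$, additivity costs a factor $D$ in sample size in the setting of Theorem 4. These results support letting each bandwidth depend on the whole estimation point, as Martínez-Miranda et al. (2005) did.

We have not shown that their bootstrap selector attains the bound of Theorem 1, and our benchmark is not their exact mean squared error. Our constants $C_1$ and $C_2$ are conservative, and calibrating them by wild bootstrap is a natural next step. The proofs use normality of the errors, and the range of $D$ in A4 is not claimed to be the largest possible.

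## APPENDIX: PROOFS

**Proof of Lemma 1.** By A3, $|\bar m_d-m_d|\le AN^{-\beta}$. By A4,
$$nD^2N^{-2\beta}\le Cn^{1-2\beta}D^{2+2\beta}L^{4\beta}\to0. \tag{8}$$
Given the design, the second moment of $dP_m/dP_{\bar m}$ under $P_{\bar m}$ is $\exp\{\sum_i(m-\bar m)^2(\mathbf X_i)/\sigma^2(\mathbf X_i)\}$. By (8) this is at most $2$, and the Cauchy–Schwarz inequality gives (a).

Let $e_{d1},\dots,e_{d,N-1}$ be an orthonormal basis in $L^2(f_d)$ of the step functions with mean zero under $f_d$. Let $\mathbf e(\mathbf x)$ collect the constant $1$ and all the $e_{dk}(x_d)$. By A1, the eigenvalues of $E\,\mathbf e(\mathbf X)\mathbf e(\mathbf X)^T$ lie in $[\kappa^{-1},\kappa]$. Each bin has probability at least $1/(\kappa N)$, so
$$|\mathbf e(\mathbf x)|^2\le1+\kappa DN\le2\kappa n/L^2.$$

We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite matrices of order $r$, each of norm at most $R$, whose expectation has extreme eigenvalues $\lambda_-$ and $\lambda_+$. Its spectrum lies in $[\lambda_-/2,2\lambda_+]$ with probability at least $1-2r\exp\{-\lambda_-/(8R)\}$.

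Hence $\Gamma=n^{-1}\sum_i\mathbf e(\mathbf X_i)\mathbf e(\mathbf X_i)^T$ has its spectrum in $[1/(2\kappa),2\kappa]$, except with probability $2n\exp\{-L^2/(16\kappa^2)\}$. On the exceptional designs put $\zeta=0$. On the others put
$$\zeta=(\zeta_0,\zeta_1,\dots,\zeta_D)=\Gamma^{-1}n^{-1}\sum_i\mathbf e(\mathbf X_i)\sigma(\mathbf X_i)\varepsilon_i.$$
Under $P_{\bar m}$ the least squares fit is then $\bar m+\zeta^T\mathbf e$. The conditional covariance of $\zeta$ lies between $\sigma_-^2\Gamma^{-1}/n$ and $\sigma_+^2\Gamma^{-1}/n$. Its eigenvalues therefore lie in $[\sigma_-^2/(2\kappa n),\,2\kappa\sigma_+^2/n]$, which gives (7) and the bound for $\zeta_0$.

Except with probability $2ne^{-cn}$, all coordinates of $\zeta$ are at most $1/2$ in absolute value. Then $\sup|\bar m+\zeta^T\mathbf e|\le A(D+1)+n/2\le n$, so the safeguard is inactive.

Since the weights integrate to one, $\widehat m_{\mathbf h}(\mathbf x)=\int\prod_dK_{h_d}(x_d,u_d)\,\widetilde m(\mathbf u)\,d\mathbf u$. This gives (6) with
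$$\mu_d(h)=\int K_h(x_d,u)\bar m_d(u)\,du-m_d(x_d),\qquad\xi_d(h)=\sum_k\zeta_{dk}\int K_h(x_d,u)e_{dk}(u)\,du.$$
The bound on $\mu_d$ follows from (8) and $\int|K_h|\le\sqrt{2\kappa}$. By Bessel's inequality, $\sum_k(\int K_he_{dk})^2\le\int K_h^2/f_d\le\kappa^2/h$, which gives the bound on $\operatorname{Var}\xi_d(h)$. □

The next lemma analyses step i) for a single component. Its main point is that a component with small bias below the ceiling contributes an almost centred error.

Given thresholds $0<\tau_0\le\dots\le\tau_J$ and $y\in\mathbb R^{J+1}$, let $\widehat\jmath(y)$ be the smallest $j$ such that $|y_i-y_l|\le\tau_l$ whenever $j\le i<l\le J$. Put $F(y)=y_{\widehat\jmath(y)}$.

**Lemma 2.** *Let $\mu,\xi\in\mathbb R^{J+1}$, with $|\mu_j|\le b$ for $j\ge k$, and let $W=\max_j(|\xi_j|-\tau_j/8)_+$.*

*(a) $|F(\mu+\xi)|\le2(b+\tau_k+W)$.*

*(b) Let $r_j=2^{j/2}r_0$, $\omega>0$, $\lambda=\omega/r_0$ and $C_1=\max(23\bar\sigma,64p\bar\sigma^2)$. Suppose that*
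$$\tau_j=C_1\{r_j\sqrt{1+j\log2}+\lambda r_j^2\},$$
*that $\mu$ is deterministic, and that $\xi$ is centred Gaussian with $\operatorname{Var}\xi_j\le\bar\sigma^2r_j^2$. Then*
$$\log E\exp\{\pm p\lambda F(\mu+\xi)\}\le C\{\lambda b+\lambda\tau_k1_{\{k>0\}}+\omega^2\},$$
*where $C$ depends only on $\bar\sigma$ and $p$.*

**Proof.** (a) Write $y=\mu+\xi$, $\widehat\jmath=\widehat\jmath(y)$ and $F=F(y)$. Note that $|\xi_j|\le W+\tau_j/8$ for every $j$. If $\widehat\jmath\le k$, then $|F|\le\tau_k+|y_k|\le9\tau_k/8+b+W$.

If $\widehat\jmath>k$, minimality of $\widehat\jmath$ gives an $l\ge\widehat\jmath$ with
$$\tau_l<|y_{\widehat\jmath-1}-y_l|\le2b+2W+\tau_l/4.$$
Thus $\tau_{\widehat\jmath}\le\tau_l\le8(b+W)/3$, and $|F|\le b+W+\tau_{\widehat\jmath}/8\le4(b+W)/3$.

(b) We have $\tau_j^2/r_j^2\ge512\bar\sigma^2(1+j\log2)$ and $\tau_j/r_j^2\ge64p\bar\sigma^2\lambda$. Expanding the square in the Gaussian tail bound gives, for $t\ge0$,
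$$P(|\xi_j|>\tau_j/8+t)\le2^{1-4j}\exp\{-8p\lambda t-t^2/(2\bar\sigma^2r_j^2)\}.$$
Summing over $j$ and integrating, we get $EW^4\le Cr_0^4$ and $Ee^{4p\lambda W}\le4$. By the Cauchy–Schwarz inequality,
$$E\,W^ie^{2p\lambda W}\le Cr_0^i,\qquad i=0,1,2. \tag{9}$$
In particular $Ee^{2p\lambda W}\le1+C\lambda r_0$. Since $\tau_k\ge C_1r_0$, part (a) yields
$$\log Ee^{p\lambda|F|}\le C\lambda(b+\tau_k).$$
This proves the claim if $k>0$, or if $k=0$ and $b>\tau_0/4$. It also does so if $k=0$ and $\omega\ge1$, because then $\lambda\tau_0=C_1\omega(1+\omega)\le2C_1\omega^2$.

There remains the case $k=0$, $b\le\tau_0/4$, $\omega<1$. Here $|F|\le5C_1r_0+2W$ and $\lambda r_0<1$. From (9) and $e^z\le1+z+z^2e^{|z|}$,
$$Ee^{\pm p\lambda F}\le1+p\lambda|EF|+C\omega^2.$$
It suffices to show that $|EF(\mu+\xi)|\le2b$. The map $F$ is odd, so $EF(\xi)=0$. We claim that
$$|F(\mu+\xi)-F(\xi)|\le b+\sum_{i<l}\tau_l\,1\big\{\big||\xi_i-\xi_l|-\tau_l\big|\le2b\big\}. \tag{10}$$

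This is clear when the two selected indices agree. Otherwise, name the two vectors $z$ and $z'$ so that $j=\widehat\jmath(z)>\widehat\jmath(z')$. For some $l\ge j$ we have $|z_{j-1}-z_l|>\tau_l$, whereas $|z'_{j-1}-z'_l|\le\tau_l$. So the indicator for the pair $(j-1,l)$ equals one. Moreover,
$$|F(z)-F(z')|\le|z_j-z'_j|+|z'_j-z'_{\widehat\jmath(z')}|\le b+\tau_l,$$
which proves (10).

The variable $\xi_i-\xi_l$ is centred normal with standard deviation $v\le2\bar\sigma r_l$. The indicator in (10) confines it to a set of length at most $8b$, lying outside $(-\tau_l/2,\tau_l/2)$. If $v=0$ this has probability zero. Otherwise its density on that set is at most
$$(2\pi v^2)^{-1/2}e^{-\tau_l^2/(8v^2)}\le\tau_l^{-1}e^{-\tau_l^2/(16v^2)}\le\tau_l^{-1}2^{-8l}.$$
The expectation of (10) is therefore at most $b+8b\sum_{l\ge1}l2^{-8l}\le2b$. □

**Proof of Theorem 1.** Fix $m$ and $\mathbf x$. Let $\mathbf h$ minimize $B+\Psi$, and call the minimum $r$. We work first under $P_{\bar m}$, conditionally on the design.

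*Step 1: a fixed ceiling.* For $g\in H$, index the bandwidths below $g$ as $g2^{-j}$. Take $r_0=s(g)$ and $\omega=\sqrt{L/D}$, so that $\lambda=L/\{\nu s(g)\}$. The thresholds of Lemma 2(b) are then exactly (5).

When (6) holds, the increments of $\widehat m_d(x_d;\cdot)$ equal those of $\mu_d+\xi_d$. Hence $T_g-m(\mathbf x)=\zeta_0+\sum_dF_d$, where $F_d=F(\mu_d+\xi_d)$ is a function of $\zeta_d$ alone. Lemma 2(b) applies to $F_d$ with
$$k=\max\{0,\log_2(g/h_d)\},\qquad b=b_d(x_d,h_d)+D^{-1}n^{-1/2}.$$

Theorem 1(i) of Chen, Dafnis and Paouris (2015) states that centred jointly Gaussian vectors satisfying (7) obey
$$E\prod_d\phi_d(\zeta_d)\le\prod_d\{E\phi_d(\zeta_d)^p\}^{1/p}$$
for all nonnegative measurable $\phi_d$. Since $D\omega^2=L$, we obtain
$$\log E\exp\Big(\pm\lambda\sum_dF_d\Big)\le C\lambda\Big\{B(\mathbf x,\mathbf h)+n^{-1/2}+\sum_{d:\,h_d<g}\tau_g(h_d)\Big\}+CL.$$
Apply Markov's inequality to this sum and the Gaussian tail bound to $\zeta_0$. Use $L/\lambda=\nu s(g)\ge\sqrt{L/n}$, and take a union bound over $g$. With $P_{\bar m}$-probability at least $1-n^{-9}$, for all $g\in H$,
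$$|T_g-m(\mathbf x)|\le C_3\Big\{B(\mathbf x,\mathbf h)+\nu s(g)+\sum_{d:\,h_d<g}\tau_g(h_d)\Big\}. \tag{11}$$
Here $C_3$ depends only on $\kappa$ and $\sigma_\pm$.

*Step 2: the sum of the thresholds.* Suppose that $\nu s(g)\ge r$, so that $\nu s(g)\ge\Psi=\Psi(\mathbf h)$. The second terms in (5) contribute at most
$$C_1LV(\mathbf h)/\{\nu s(g)\}\le C_1\nu s(g).$$

For the first terms, consider $k$ with $s_{(k)}>s(g)$. If $k>\nu$, then
$$\Psi\ge s_{(1)}+\sum_{i\le\nu}s_{(i)}\ge(\lfloor\nu\rfloor+1)s_{(k)}>\nu s(g),$$
a contradiction. So $k\le\nu$, and $ks_{(k)}\le\Psi\le\nu s(g)$. The corresponding bandwidth $h$ thus satisfies $g/h\le(\nu/k)^2$, and $\log(eg/h)\le2\log(e\nu/k)$. The first terms therefore contribute at most $\sqrt2\,C_1\Psi_2\le\sqrt2\,C_1\nu s(g)$.

Set $C_2=C_3(2+3C_1)$. On the event (11), we have shown that
$$|T_g-m(\mathbf x)|\le C_2\max\{\nu s(g),r\} \tag{12}$$
whenever $\nu s(g)\ge r$. The same bound holds for $g=\min H$, because the sum in (11) is then empty.

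*Step 3: the choice of the ceiling.* Let $g^*$ be the largest $g$ with $\nu s(g)\ge r$, or $\min H$ if there is none. Since $\nu s(1)\le\Psi\le r$, we have $\nu s(g^*)\le\sqrt2\,r$ in all cases. By (12), $g^*$ passes the test in step iii), so $\widehat g\ge g^*$. Consequently,
$$|T_{\widehat g}-m(\mathbf x)|\le2C_2\nu s(g^*)+|T_{g^*}-m(\mathbf x)|\le3\sqrt2\,C_2r.$$

By Lemma 1(a), this inequality fails with $P_m$-probability at most $n^{-4}$. The safeguard and $D\le n^{1/4}$ bound the error by $Cn^{5/4}$ in every case. The exceptional event thus adds at most $Cn^{-3/2}\le Cr^2$ to the risk. □

**Proof of Theorem 3(a).** With thresholds $40\bar\sigma\sqrt L\,s(h)$, the variable $W$ of Lemma 2 vanishes for all $d$, except with $P_{\bar m}$-probability $n^{-10}$. Also $|\zeta_0|\le5\bar\sigma\sqrt{L/n}$, except with probability $n^{-10}$. By (6) and Lemma 2(a), the error is then at most $C\{B(\mathbf x,\mathbf h)+\Psi_{\rm add}(\mathbf h)\}$ for every $\mathbf h$. Conclude as in the last paragraph of the previous proof. □

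From now on we assume U. Norms and inner products are those of Lebesgue measure, and $\Lambda_v=dP_v/dP_0$. For a fixed constant $C_0$, call $v=\sum_dv_d$ *small* if, for all $d$,
$$\int v_d=0,\qquad\|v_d\|^2\le C_0L/n,\qquad\|v_d\|_\infty\le C_0h_*^\beta.$$

**Lemma 3.** *Assume U and A4. For $n$ large, all small $v,w$ and every bounded $u$,*
$$E_{u+w}\{dP_{u+v}/dP_u\}\le2\exp(n\langle v,w\rangle/\sigma^2). \tag{13}$$
*In particular, $E_0\Lambda_v\Lambda_w\le2\exp(n\langle v,w\rangle/\sigma^2)$. If $D$ is fixed and $\langle v,w\rangle=\|v\|^2$, then under $P_w$, uniformly in $v$ and $w$,*
$$\log\Lambda_v=n\|v\|^2/(2\sigma^2)+O_P(\sqrt L). \tag{14}$$

**Proof.** Since $\gamma<1/4<\beta\theta$, we have $\|v\|_\infty\le C_0Dh_*^\beta\to0$. The components of $v(\mathbf X)$ are independent and centred, so
$$nEv(\mathbf X)^4\le C(D^2L^2/n+DLh_*^{2\beta})\to0.$$
The same holds for $w$. Integrating out the errors shows that the left side of (13) equals $[E\exp\{v(\mathbf X)w(\mathbf X)/\sigma^2\}]^n$. Now use $e^z\le1+z+z^2$ for $|z|\le1$, together with $nE(v^2w^2)\to0$.

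Under $P_w$,
$$\log\Lambda_v=\sum_i\{(vw-v^2/2)(\mathbf X_i)/\sigma^2+v(\mathbf X_i)\varepsilon_i/\sigma\}.$$
This has mean $n\|v\|^2/(2\sigma^2)$ and variance $O(L)$, which gives (14). □

The next two proofs use the constrained risk argument of Brown and Low (1996), applied to mixtures. For $h_*\le h\le1/8$ and $z\in[1/4,3/4]$, define
$$\varphi_{z,h}(t)=\min\{1,(2-|t-z|/h)_+\}-3h.$$
This function has integral zero and $\|\varphi_{z,h}\|^2\le3h$. On $[z-h,z+h]$ it is constant and at least $1/2$, so its bias envelope at $(z,h)$ vanishes. Also $\langle\varphi_{z,h},\varphi_{z',h}\rangle\le0$ when $|z-z'|\ge4h$.

Its Hölder constant is at most $h^{-\beta}$, and $s(h)\sqrt L\le h_*^\beta\le h^\beta$. Fix $0<c_0\le\min(A,1)$ and put $\eta=3c_0^2/\sigma^2$. Any additive function whose components are of the form $a\varphi_{z,h}$, with $0\le a\le c_0s(h)\sqrt L$, is therefore small and belongs to $\mathcal M$.

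**Proof of Theorem 2.** Choose $c_0$ so that $\eta\le\min(1/4,\delta/12)$. We construct a prior on functions with zero bias at a permutation of $\mathbf h$, such that $m(\mathbf x^\circ)\ge c_0\Psi/6$ on its support. Its mixture likelihood ratio $\Lambda$ will satisfy $E_0\Lambda^2\le2n^{\delta/2}$.

Given such a prior, the Cauchy–Schwarz inequality bounds the mean of $\widehat m(\mathbf x^\circ)$ under the mixture by $\sqrt2\,n^{-\delta/4}\Psi$ in absolute value. The average risk is then at least $(c_0\Psi/12)^2$ for $n$ large, which proves the theorem.

*Case $\Psi\le3\Psi_1$.* Take the single function with components
$$m_d=c_0s_d^2\sqrt{L/V}\,\varphi_{1/2,h_d}.$$
Then $m(\mathbf x^\circ)\ge c_0\Psi_1/2$ and $n\|m\|^2\le3c_0^2L$. Lemma 3 gives $E_0\Lambda^2\le2n^\eta$.

*Case $\Psi>3\Psi_1$.* Now $\Psi\le2\Psi_2$. Also $D>\nu$, since otherwise $\nu\le L$ and (4) would give $\Psi_2\le\sqrt2\,\Psi_1$. Form $\lfloor\nu\rfloor$ disjoint groups of coordinates, each of size $G=\lfloor D/\lfloor\nu\rfloor\rfloor\ge D/(2\nu)$.

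Independently for each $k$, choose one coordinate uniformly from group $k$ and give it the component
$$c_0s_{(k)}\sqrt{\log(e\nu/k)}\ \varphi_{1/2,h_{(k)}},$$
where $h_{(k)}$ is the $k$th smallest bandwidth. These heights are allowed because $\log(e\nu)\le L$. Set all other components to zero. Each resulting function has zero bias at some permutation of $\mathbf h$, and $m(\mathbf x^\circ)\ge c_0\Psi_2/2$.

Two independent draws choose the same coordinate in group $k$ with probability $1/G$. Such a coincidence adds at most $\eta\log(e\nu/k)$ to $n\langle m,m'\rangle/\sigma^2$, and otherwise the group adds nothing. By Lemma 3,
$$E_0\Lambda^2\le2\prod_{k\le\nu}\Big\{1+\frac{(e\nu/k)^\eta-1}{G}\Big\}.$$
For $\eta\le1/4$,
$$\sum_{k\le\nu}\{(e\nu/k)^\eta-1\}\le\int_0^\nu\{(e\nu/t)^\eta-1\}\,dt=\nu\Big(\frac{e^\eta}{1-\eta}-1\Big)\le3\eta\nu.$$
Hence $E_0\Lambda^2\le2\exp(6\eta\nu^2/D)=2n^{6\eta}\le2n^{\delta/2}$. □

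**Proof of Theorem 3(b).** Choose $c_0$ so that $\eta\le\delta/4$. Let $\mathcal G_d\subset[1/4,3/4]$ be a grid with spacing $4h_d$ and $M_d\ge1/(8h_d)$ points. For $\mathbf z\in\prod_d\mathcal G_d$, let $m_{\mathbf z}$ have components $c_0s_d\sqrt L\,\varphi_{z_d,h_d}$. For this function $B(\mathbf z,\mathbf h)=0$ and $m_{\mathbf z}(\mathbf z)\ge c_0\Psi_{\rm add}/2$.

Let $\mathbf Z$ be uniform on the product grid. Under $Q$, draw the data from $P_{m_{\mathbf Z}}$ given $\mathbf Z$. Under $Q_0$, draw them from $P_0$, independently of $\mathbf Z$. The pair $(Z_d,\text{data})$ has likelihood ratio $\Lambda_{d,Z_d}$ between $Q$ and $Q_0$, where $\Lambda_{d,t}$ is the average of $\Lambda_{m_{\mathbf z}}$ over all $\mathbf z$ with $z_d=t$. We have
$$n\langle m_{\mathbf z},m_{\mathbf z'}\rangle/\sigma^2\le\eta L\,\#\{d:z_d=z'_d\}.$$
So Lemma 3 gives
$$E_0\Lambda_{d,t}^2\le2n^\eta\prod_{d'\ne d}(1+n^\eta/M_{d'})\le2n^\eta\exp(8n^{\eta-\delta})\le4n^\eta. \tag{15}$$

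We now use additivity. On the product grid, write $\widehat m(\mathbf z)=\widehat a+\sum_d\widehat a_d(z_d)$, where each $\widehat a_d$ sums to zero over $\mathcal G_d$. By orthogonality,
$$E_{Q_0}\widehat a^{\,2}+\sum_dE_{Q_0}\widehat a_d(Z_d)^2=E_{Q_0}\widehat m(\mathbf Z)^2\le D^2n^{-1+\delta/2}. \tag{16}$$
Each of the $D+1$ terms of $\widehat m(\mathbf Z)$ depends on the data and on at most one coordinate of $\mathbf Z$. Apply (15) and the Cauchy–Schwarz inequality to each term, and then use (16):
$$|E_Q\widehat m(\mathbf Z)|\le2n^{\eta/2}\{(D+1)D^2n^{-1+\delta/2}\}^{1/2}\le3D^{3/2}n^{-1/2+3\delta/8}.$$
By convexity,
$$\sum_ds_d\ge n^{-1/2}D^{3/2}\Big(\sum_dh_d\Big)^{-1/2}\ge D^{3/2}n^{-1/2+\delta/2}.$$
Thus $|E_Q\widehat m(\mathbf Z)|\le c_0\Psi_{\rm add}/4$ for $n$ large, and
$$E_Q\{\widehat m(\mathbf Z)-m_{\mathbf Z}(\mathbf Z)\}^2\ge(c_0\Psi_{\rm add}/4)^2.$$
Some $\mathbf z$ attains at least this average. □

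**Proof of Corollary 1.** The upper bounds follow from Theorem 1, Theorem 3(a) and (4).

For the lower bounds we may suppose that $\pi(\widehat m)\le DL$, since otherwise there is nothing to prove. As $R_0(\mathbf x)=D/n$, this gives $\sup_{\mathbf x}E_0\widehat m(\mathbf x)^2\le D^2L/n$. Let $h_0$ be the smallest element of $H$ with $h_0\ge h_*$. Because $\theta\ge1/3$ and $\gamma<1/4$, we have $Dh_0\le n^{-1/13}$ for $n$ large.

If $\widehat m$ is additive, apply Theorem 3(b) with $\delta=1/13$ and all bandwidths equal to $h_0$. At the resulting $m$ and $\mathbf x$, the risk is at least $cD^2Ls(h_0)^2$, while $R_m(\mathbf x)\le Ds(h_0)^2$. Hence $\pi(\widehat m)\ge cDL$.

For a general estimator, put $k=\min(D,\lfloor\nu\rfloor)$. Let $\mathbf h$ have $k$ entries equal to $h_0$ and the rest equal to $1/8$. Then
$$V(\mathbf h)\le2ks(h_0)^2,\qquad\Psi(\mathbf h)^2\ge k(L+k)s(h_0)^2\ge\frac{DL}{4nh_0}\ge n^{1/14}\,\frac{D^2L}{n}.$$
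Theorem 2 applies with $\delta=1/14$ and gives $\pi(\widehat m)\ge c(L+k)$. Finally, $L+k\ge(L+\nu)/2$, because $k=D$ implies $\nu\le L$. □

**Proof of Theorem 4.** Let $\chi_\ell(t)=A(\ell^\beta-|t|^\beta)_+$ and $q_\ell=\chi_\ell/\int\chi_\ell$. These are the extremal function and kernel of optimal recovery (Donoho, 1994). Direct calculation gives
$$A\ell^\beta=A\int q_\ell(t)|t|^\beta dt+\|q_\ell\|\,\|\chi_\ell\|,\qquad n\|\chi_\ell\|^2=2\sigma^2\theta L\,(\ell/\ell_n)^{1/\theta}. \tag{17}$$
Note that $\ell_n=n^{-\theta+o(1)}$ and $w_n^2=n^{-1+\theta+o(1)}$.

*Upper bounds.* Put
$$U_d(t)=n^{-1}\sum_iY_i\{q_\ell(X_{di}-t)-1\},\qquad U(\mathbf x)=\sum_dU_d(x_d).$$
Uniformly over $m\in\mathcal M$ and $t\in[1/4,3/4]$, $U_d(t)$ estimates $m_d(t)$ with bias at most $A\int q_\ell(u)|u|^\beta du$ and variance $O\{1/(n\ell)\}$. For $\ell\asymp\ell_n$ this variance is $o(w_n^2)$. The mean response $\bar Y$ estimates $\alpha$ with risk $O(1/n)$.

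Take $\ell=D^{-\theta}\ell_n$ and $\tau=D\|q_\ell\|\|\chi_\ell\|$, and define
$$\widehat m(\mathbf x)=\bar Y+U(\mathbf x)1\{|U(\mathbf x)|>\tau\}.$$
Thresholding changes $U$ by at most $\tau$. By (17), the root mean squared error is at most $DA\ell^\beta+o(w_n)=\{D^{1-\beta\theta}+o(1)\}w_n$.

Under $P_0$ and given the design, $U(\mathbf x)$ is centred normal. By Bernstein's inequality, its variance is at most $(1+1/L)\sigma^2D\|q_\ell\|^2/n$, except with probability $\exp(-cn\ell/L^2)$. Its variance never exceeds $C/(n\ell^2)$. By (17),
$$\tau^2=2\theta L\,\sigma^2D\|q_\ell\|^2/n.$$
Therefore $E_0U^21\{|U|>\tau\}\le(n\ell)^{-1}n^{-\theta+o(1)}=n^{-1+o(1)}$, uniformly on $\mathcal I$. So the estimator is null-adaptive.

For the additive class, take $\ell=\ell_n$ and threshold each $U_d(x_d)$ separately at $\|q_\ell\|\|\chi_\ell\|$. The same calculation for each component gives null-adaptivity and root mean squared error at most $\{D+o(1)\}w_n$.

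*Lower bounds.* Fix $\eta\in(0,1)$. We use the following observation. Suppose that $dQ/dQ_0\le n^{(1-\eta/2)\theta}$ with $Q$-probability tending to one, and that a statistic $S$ has $E_{Q_0}S^2\le n^{-1+o(1)}$. Then, for every $t>0$,
$$Q(|S|>tw_n)\le o(1)+n^{(1-\eta/2)\theta-1+o(1)}/(tw_n)^2\to0. \tag{18}$$

For $\mathbf z\in\mathcal I$, let $m_{\mathbf z}$ have components $\chi_\ell(\cdot-z_d)-\int\chi_\ell$. For $\ell\asymp\ell_n$ this function is small, belongs to $\mathcal M$, and has $m_{\mathbf z}(\mathbf z)=DA\ell^\beta\{1+o(1)\}$.

For an arbitrary estimator, take $\ell=\{(1-\eta)/D\}^\theta\ell_n$, $Q=P_{m_{\mathbf x^\circ}}$ and $Q_0=P_0$. By (14) and (17), $\log(dQ/dQ_0)\le(1-\eta)\theta L+O_P(\sqrt L)$ under $Q$. So (18) gives $\widehat m(\mathbf x^\circ)=o_P(w_n)$, and
$$\liminf\rho_n/w_n^2\ge D^2\{(1-\eta)/D\}^{2\beta\theta}.$$

For an additive estimator, take $\ell=(1-\eta)^\theta\ell_n$. In each coordinate use a grid in $[1/4,3/4]$ with spacing $2\ell$ and $M=n^{\theta+o(1)}$ points. Define $\mathbf Z$, $Q$, $Q_0$ and $\Lambda_{d,t}$ as in the proof of Theorem 3(b).

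Condition on $\mathbf Z=\mathbf z$. For a set $I$ of coordinates, let $v_I$ be the sum of the components of $m_{\mathbf z}$ with index in $I$. Grouping the grid points $\mathbf z'$ by the set on which they agree with $\mathbf z$, we have
$$\Lambda_{d,z_d}=\sum_{I\ni d}\Lambda_{v_I}\Big\{M^{1-D}\sum_{\mathbf z':\ \{j:\,z'_j=z_j\}=I}\frac{dP_{m_{\mathbf z'}}}{dP_{v_I}}\Big\}.$$
In the inner sum, $\langle m_{\mathbf z'}-v_I,\,m_{\mathbf z}-v_I\rangle\le0$, because centred bumps at distinct grid points have negative inner product. By (13), each ratio has expectation at most $2$ under $P_{m_{\mathbf z}}$. The factor in braces is therefore $O_P(M^{1-|I|})$.

By (14) and (17), $\log\Lambda_{v_I}\le|I|(1-\eta)\theta L+O_P(\sqrt L)$. The term indexed by $I$ is thus at most $n^{\theta(1-\eta|I|)+o_P(1)}$, uniformly in $\mathbf z$. Since $|I|\ge1$ and $D$ is fixed, $\Lambda_{d,Z_d}\le n^{(1-\eta/2)\theta}$ with $Q$-probability tending to one.

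By the identity in (16) and null-adaptivity, $\widehat a$ and each $\widehat a_d(Z_d)$ have second moment at most $n^{-1+o(1)}$ under $Q_0$. Applying (18) to the laws of $(Z_d,\text{data})$ shows that each is $o_P(w_n)$ under $Q$. Hence $\widehat m(\mathbf Z)=o_P(w_n)$, and
$$\liminf\rho_n/w_n^2\ge D^2(1-\eta)^{2\beta\theta}.$$
Letting $\eta\downarrow0$ proves both lower bounds. □
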